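# A Subexponential Complexity Bound of a Smoothing Method Using CHKS-functions for Sparse $P_0$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear complementarity problem (LCP) with integer data and an $n\times n$ $P_0$-matrix that has at most $m\ge n$ nonzero entries, each of absolute value at most $B$. Hotta, Inaba and Yoshise bounded the cost of a smoothing method for monotone LCPs in terms of $n$, the accuracy $\epsilon$ and a bound $\gamma$ on the approximate solutions. We obtain a bound in these terms without monotonicity. If the LCP is solvable and all its $\epsilon$-solutions have norm at most $\gamma$, our algorithm finds a point satisfying every complementarity condition to within $\epsilon$ in $\exp(\tilde O((nm\ell)^{1/3}))$ operations, where $\ell=\log(nB\gamma/\epsilon)$. The bound becomes $\exp(\tilde O(\sqrt{n\ell}))$ if each column has a bounded number of nonzero entries. If the LCP has a nondegenerate solution with a nonsingular basis, the same bounds hold for finding an exact solution, with $\gamma/\epsilon$ replaced by a condition number of that one solution. The bounds do not involve the handicap of the matrix, and they are subexponential in $n$ whenever $m\ell\le n^{2-\delta}$ for a fixed $\delta>0$. The proof shows that a Newton matrix can be very ill-conditioned only if the LCP matrix has an off-diagonal block of low rank.

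## 1 Introduction

Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ with
$$y=Mx+q,\qquad (x,y)\ge0,\qquad x_iy_i=0\quad(i\in N),$$
where $N=\{1,\dots,n\}$ and $n\ge2$. The following condition is in force throughout.

**Condition 1.1.** (i) *$M$ is a $P_0$-matrix, i.e., all its principal minors are nonnegative.*

(ii) *$M$ and $q$ are integral, and $|M_{ij}|\le B$ for some $B\ge1$.*

We call $(x,y)$ an *$\epsilon$-solution* if $y=Mx+q$ and $|\min\{x_i,y_i\}|\le\epsilon$ for every $i\in N$.

Smoothing methods, which go back to Chen and Harker [3], apply Newton's method to equations built from the Chen-Harker-Kanzow-Smale (CHKS) function
$$\phi(\mu,u,v):=u+v-\sqrt{(u-v)^2+4\mu^2}.$$
For monotone problems with an interior feasible point, Hotta, Inaba and Yoshise [9] proved an iteration bound polynomial in $n$, $1/\epsilon$ and a bound $\bar\gamma$ on the iterates. Dai, Diao, Liu and Zhang [5] have since given a polynomial smoothing method for symmetric cone programs.

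The convergence theory of these methods also covers $P_0$-matrices [2, 4], but much less is known about the cost in that case. The general $P_0$ LCP is NP-hard [13]. For sufficient matrices, interior point methods are polynomial in the input length and the handicap $\kappa$ [13]. E.-Nagy and Végh [6] replaced $\kappa$ by its best value under row scaling, and Ma, Végh and Vladu [14] reduced the dependence to $\sqrt\kappa$. Even the best scaled handicap can be exponential for a $P$-matrix with two small nonzero entries per column (see Section 5). For $P$-matrices there are also algorithms that examine $c^n$ bases for some $c<2$ [17]. We know of no earlier $2^{o(n)}$ bound for computing $\epsilon$-solutions, even for sparse $P$-matrices with $\gamma/\epsilon$ polynomial in $n$.

This paper gives such a bound. Let $m$ be $n$ plus the number of nonzero off-diagonal entries of $M$. For a matrix $X$, let $\operatorname{cov}X$ be the least number of rows and columns that together contain all its nonzero entries. Let $\omega\ge1$ be any given number such that
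$$\operatorname{cov}M_{VW}\le\omega\operatorname{rank}M_{VW}\qquad\text{for all disjoint }V,W\subset N. \tag{1}$$
One may take $\omega=\Delta$ if no column has more than $\Delta\ge1$ nonzero off-diagonal entries. For any zero pattern, however dense, $\omega=2$ is valid for most choices of sufficiently large entries (Proposition 3.5). Put
$$\Lambda(\ell):=\min\{(n\omega\ell)^{1/2},\ (nm\ell)^{1/3}\}. \tag{2}$$
We show that each of the following tasks takes $\exp(\tilde O(\Lambda(\ell)))$ operations, where $\tilde O$ hides logarithms of $n$, $\ell$ and the input length.

- Finding an $\epsilon$-solution, if the LCP is solvable and all its $\epsilon$-solutions have norm at most $\gamma$. Here $\ell=\log(nB\gamma/\epsilon)$. For problems on the unit box these assumptions hold automatically when $\epsilon\le1/4$.
- Finding an exact solution, if the LCP has a nondegenerate solution with a nonsingular basis. Here $\ell=\log(nB\chi)$, where the condition number $\chi$ in (10) involves no other basis.

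For example, if $\Delta$ is bounded and $B$ and $\gamma/\epsilon$ are polynomial in $n$, the cost is $\exp(\tilde O(\sqrt n))$. It remains subexponential for $\gamma/\epsilon$ or $\chi$ as large as $2^{n^{1-\delta}}$.

Our method departs from that of [9] in three ways. First, the two axes of each complementarity condition are tilted slightly, which makes every principal subsystem uniquely solvable. Second, $\tilde O(\Lambda(\ell))$ variables are set aside, so that the others split into blocks that can be solved one after another, with Newton matrices that are moderately conditioned *at every point*. Third, the variables set aside are found by nested bisection.

Several ingredients are borrowed. The tilt is a symmetric perturbation of the CHKS-function of the kind used by Huang, Han and Chen [10]. Nested bisection is a standard tool for fixed point problems; see [7]. Splitting a graph into expanding pieces is also standard [12], and such decompositions led to subexponential algorithms in [1]. Rescaling inverse Newton matrices by means of Rump's theorem [16] is an idea of Ma, Végh and Vladu [14]. The new step is to deduce from this rescaling that ill-conditioning forces a block of $M$ of exactly low rank (Propositions 3.2 and 3.3).

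Section 2 describes the algorithm. Section 3 relates the conditioning of the Newton matrices to the structure of $M$. Section 4 proves the complexity bounds, and Section 5 discusses their limits.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $e$ for the vector of ones. Index sets used as subscripts select subvectors and submatrices. Real arithmetic operations, comparisons, square roots and logarithms have unit cost.

## 2 A smoothing algorithm using a tilted CHKS-function

Fix $\eta\in\{1/2,1/3,1/4,\dots\}$ and set
$$h:=nB+1,\qquad b:=h/\eta,\qquad \ell:=\ln b,\qquad K:=b^n .$$
Since $b\ge2(n+1)$, we have $b\ge6$ and $b^2\ge12n$. For $\mu\ge0$ and $z\in\mathbb R$ define
$$x(\mu,z):=\frac{(1-\eta)\sqrt{z^2+4\mu^2}+(1+\eta)z}{2},\qquad
y(\mu,z):=\frac{(1-\eta)\sqrt{z^2+4\mu^2}-(1+\eta)z}{2}.$$
These functions parametrize the curve $\phi((1-\eta^2)\mu,\ x+\eta y,\ y+\eta x)=0$, and we apply them to vectors componentwise. For $\mu=0$,
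$$(x,y)=(z,-\eta z)\ \text{ if } z\ge0,\qquad (x,y)=(\eta z,-z)\ \text{ if } z\le0. \tag{3}$$
Direct differentiation shows that the difference quotients of $x$ and $-y$ with respect to $z$ lie in $[\eta,1]$. It also shows that $x$ and $y$ are 1-Lipschitz in $\mu$, and that for $\mu>0$ their second derivatives in $z$ lie in $[0,1/(4\mu)]$.

The algorithm computes the zero of the piecewise linear map
$$F(z):=Mx(0,z)+q-y(0,z).$$
Let $\mathcal H$ be the set of matrices $MD_1+D_2$, where $D_1$ and $D_2$ are diagonal with entries in $[\eta,1]$.

**Proposition 2.1.** *Let $A\subset N$ be nonempty.*

(i) *For all $z,z'$ there is an $H\in\mathcal H$ with $F(z)-F(z')=H(z-z')$.*

(ii) *Every $H\in\mathcal H$ satisfies $\|H\|\le h$, $\|H\|_2\le h$, $\det H_{AA}\ge\eta^{|A|}$ and $\|H_{AA}^{-1}\|\le K$.*

(iii) *For fixed $z_{N\setminus A}$, the map $z_A\mapsto F_A(z)$ is a homeomorphism of $\mathbb R^A$, and its inverse is $K$-Lipschitz.*

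*Proof:* Assertion (i) follows from the bounds on the difference quotients, and the two bounds on $H$ are immediate. The determinant of $H_{AA}$ is a sum of principal minors of $M$ with positive coefficients. The empty minor contributes $\det (D_2)_{AA}\ge\eta^{|A|}$, and the others are nonnegative. Hence $\|H_{AA}^{-1}\|\le\sqrt n\,h^{|A|-1}/\eta^{|A|}\le K$.

By (i) and (ii), the map in (iii) is injective, its inverse is $K$-Lipschitz, and its image is closed. The image is also open by invariance of domain, so it is $\mathbb R^A$. ∎

In particular, $F$ has a unique zero $\hat z$.

We next choose the variables to be set aside. Consider the digraph on $N$ with an arc $i\to j$ whenever $i\ne j$ and $M_{ij}\neq0$. For $S\subset N$, the *blocks* of $S$ are the strongly connected components that remain after deleting $S$.

If $\ell>n$, we take $S:=N$. Otherwise we first define a set $R$ and a number $\omega'$:

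- If the first term attains the minimum in (2), let $R:=\emptyset$ and $\omega':=\omega$.
- If not, let $\omega':=\lceil(m^2/(n\ell))^{1/3}\rceil$, and let $R$ index the columns with more than $\omega'$ nonzero off-diagonal entries.

We then put
$$\psi:=\sqrt{\ell/(n\omega')}\le1,\qquad \Gamma:=b^{\,7+25(\ln n)/\psi}, \tag{4}$$
and choose a set $S\supset R$ that minimizes
$$|S\setminus R|+\omega'\psi\sum_{C\text{ block of }S}|C|\log_2|C|. \tag{5}$$
Comparison with $S=R$ shows that a minimizer has $|S\setminus R|\le\omega'\psi\,n\log_2n$. We find one by examining all sets of at most this size.

Write $S=\{i_1,\dots,i_s\}$ and $A_j:=N\setminus\{i_1,\dots,i_j\}$, with $A_0=N$. Order the blocks so that $M_{CC'}=0$ whenever $C$ precedes $C'$. Finally, let
$$\rho_j:=(2hK)^j(1+\|q\|),\qquad \tau_j:=\frac{1}{2K^2(2hK)^{j}}.$$
The procedure Solve$(j)$ below keeps $z_{i_1},\dots,z_{i_j}$ fixed and adjusts the other components until $\|F_{A_j}(z)\|\le\tau_j$.

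**Algorithm.**

**Step 0:** Compute $S$ and its ordered blocks.

**Step 1:** Call Solve$(0)$. Solve$(j)$ performs Step 1.1 if $j<s$, and Step 1.2 if $j=s$.

> **Step 1.1 (bisection).** Let $i:=i_{j+1}$ and $I:=[-\rho_{j+1},\rho_{j+1}]$. Repeat the following. Set $z_i$ to the midpoint of $I$ and call Solve$(j+1)$. If $|F_i(z)|\le\tau_j$, return. Otherwise replace $I$ by its lower half if $F_i(z)>0$, and by its upper half if $F_i(z)<0$.
>
> **Step 1.2 (smoothing).** Set $z_{A_s}:=0$ and treat the blocks in order. For a block $C$, let
> $$\hat q:=q_C+M_{C,N\setminus C}\,x(0,z_{N\setminus C}),\qquad \mu^0:=1+\|\hat q\|,$$
> $$f(\mu,w):=M_{CC}\,x(\mu,w)+\hat q-y(\mu,w),\qquad \Psi(\mu,w):=f(\mu,w)-\frac{\mu}{\mu^0}f(\mu^0,0).$$
> Start from $(\mu,w):=(\mu^0,0)$. While $4h\mu>\tau_s$, perform the Newton iteration
> $$w:=w-[\partial_w\Psi(\mu,w)]^{-1}\Psi(\mu,w),\qquad \mu:=\Big(1-\frac1{6h^2\Gamma^2}\Big)\mu .$$
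> Then set $z_C:=w$. Return after the last block.

**Step 2:** Form $H=MD_1+D_2$, where the $i$th diagonal entries of $(D_1,D_2)$ are $(1,\eta)$ if $z_i\ge0$ and $(\eta,1)$ otherwise. Output $-H^{-1}q$.

The Newton matrices in Step 1.2 have the form $H_{CC}$ with $H\in\mathcal H$, so they are nonsingular. The bound $K$ on their inverses is exponential in $n$. The next section replaces it by $\Gamma$.

## 3 Some properties of the Newton matrices

For a real square matrix $G$, let $\varrho(G)$ be the largest absolute value of a real eigenvalue of $\Sigma G$, over all diagonal matrices $\Sigma$ with entries $\pm1$. We use the following theorem of Rump ([16, Theorem 5.5]; see also [14, Theorem 2.10]): for any $k\ge1$ distinct indices $j_1,\dots,j_k$,
$$|G_{j_1j_2}G_{j_2j_3}\cdots G_{j_kj_1}|^{1/k}\le(3+2\sqrt2)\,\varrho(G). \tag{6}$$
Our first proposition adapts the rescaling of [14] to $\mathcal H$.

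**Proposition 3.1.** *Let $H\in\mathcal H$, let $C\subset N$ be nonempty, and put $G:=H_{CC}^{-1}$. There are positive numbers $p_i$ $(i\in C)$ such that*
$$|G_{ij}|\le\frac6\eta\,\frac{p_i}{p_j}\qquad(i,j\in C). \tag{7}$$

*Proof:* If $\Sigma G$ had a real eigenvalue $\lambda$ with $|\lambda|>1/\eta$, then $H_{CC}-\Sigma/\lambda$ would be singular. That matrix is the sum of a $P_0$-matrix and a positive diagonal matrix, so its determinant is positive. Hence $\varrho(G)\le1/\eta$.

Give each ordered pair $(i,j)$ the weight $\eta|G_{ij}|/6$. By (6), the product of the weights along any cycle is at most 1. Let $p_i$ be the largest product along a walk starting at $i$, where the empty walk has product 1. Then $1\le p_i<\infty$ and $p_i\ge(\eta|G_{ij}|/6)\,p_j$. ∎

If $G$ has a large entry, the numbers $p_i$ are widely spread, and (7) makes a whole corner of $G$ very small. A zero corner of an inverse matrix forces a low-rank corner in the matrix itself, by the nullity theorem [8]. We need a version in which the corner is only small but the conclusion is still exact. This is where integrality enters.

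**Proposition 3.2.** *In the setting of Proposition 3.1, let $t>0$ and*
$$U:=\{i\in C:p_i\le t\},\qquad V:=\{i\in C:p_i\le b^5t\},\qquad W:=C\setminus V .$$
*Then $\operatorname{rank}M_{VW}\le2|V\setminus U|$.*

*Proof:* Let $k:=|V\setminus U|$. The claim is trivial if $U$ or $W$ is empty, so assume that neither is. By (7) and $b^2\ge12n$,
$$h\|G_{UW}\|_2\le\frac{6nh}{\eta b^5}=\frac{6n}{b^4}\le\frac1{2b^2}.$$
The rows indexed by $U$ in the identity $GH_{CC}=I$ give
$$G_{UV}H_{VU}=I-G_{UW}H_{WU},\qquad G_{UV}H_{VW}=-G_{UW}H_{WW}.$$
Take $u\in\mathbb R^U$ and put $v:=G_{UV}^Tu\in\mathbb R^V$. The first equation yields
$$h\|v\|_2\ge\|H_{VU}^Tv\|_2\ge\tfrac12\|u\|_2 .$$
Thus these vectors $v$ form a subspace of $\mathbb R^V$ of dimension $|U|$, that is, of codimension $k$. On this subspace the second equation yields
$$\|H_{VW}^Tv\|_2\le\frac{\|u\|_2}{2b^2}\le\frac h{b^2}\|v\|_2=\frac{\eta^2}h\|v\|_2 .$$
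Hence at most $k$ singular values of $H_{VW}$ exceed $\eta^2/h$, and none exceeds $h$. Every minor of $H_{VW}$ of order $2k+1$ is therefore bounded in absolute value by
$$h^k(\eta^2/h)^{k+1}=\eta^{2k+2}/h<\eta^{2k+1}.$$

Since $V$ and $W$ are disjoint, $H_{VW}=M_{VW}(D_1)_{WW}$. Each such minor is thus an integer minor of $M_{VW}$ times a factor of at least $\eta^{2k+1}$. So all minors of $M_{VW}$ of order $2k+1$ vanish. ∎

The next proposition is the key to the analysis. It requires no sparsity.

**Proposition 3.3.** *Let $0<\psi\le1$, and let $C\subset N$ be a nonempty set such that*
$$\operatorname{rank}M_{VW}\ge\psi\min\{|V|,|W|\}\quad\text{for every partition }(V,W)\text{ of }C. \tag{8}$$
*Then $\|H_{CC}^{-1}\|\le b^{\,7+25(\ln n)/\psi}$ for every $H\in\mathcal H$.*

*Proof:* Take the numbers $p_i$ of Proposition 3.1, scaled so that the smallest is 1. For $k\ge0$ let $a_k$ be the number of $i\in C$ with $p_i\le b^{5k}$, and let $\bar a_k:=|C|-a_k$.

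Suppose that $k\ge1$ and $\bar a_k\ge1$. Proposition 3.2 with $t=b^{5(k-1)}$, together with (8), gives
$$a_k-a_{k-1}=\bar a_{k-1}-\bar a_k\ge\frac\psi2\min\{a_k,\bar a_k\}.$$
So $a_k\ge(1+\psi/2)a_{k-1}$ or $\bar a_{k-1}\ge(1+\psi/2)\bar a_k$. In either case
$$a_k/\bar a_k\ge(1+\psi/2)\,a_{k-1}/\bar a_{k-1}.$$
These ratios lie between $1/n$ and $n$. Hence $\bar a_k\ge1$ implies $(1+\psi/2)^k\le n^2$. Since $\ln(1+\psi/2)\ge2\psi/5$, this gives $k\le5(\ln n)/\psi$.

It follows that $p_i\le b^{5+25(\ln n)/\psi}$ for every $i$. The assertion now follows from (7) and $6n/\eta\le b^2$. ∎

**Proposition 3.4.** *The set $S$ of Step 0 has size $O(\Lambda(\ell)\log n)$ and is found in $n^{O(\Lambda(\ell)\log n)}$ operations. Every block $C$ of $S$ satisfies $\|H_{CC}^{-1}\|\le\Gamma$ for all $H\in\mathcal H$.*

*Proof:* If $\ell>n$, then $\Lambda(\ell)\ge n$ and there are no blocks. So let $\ell\le n$. For the second choice of $(R,\omega')$ we have $m^2\ge n\ell$, and hence
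$$|R|\le m/\omega'\le(nm\ell)^{1/3},\qquad \sqrt{n\omega'\ell}\le\sqrt2\,(nm\ell)^{1/3}.$$
For both choices, therefore, $|R|$ and $\omega'\psi n=\sqrt{n\omega'\ell}$ are $O(\Lambda(\ell))$. This bounds the size of $S$ and the cost of the search.

Next we check that $\operatorname{cov}M_{VW}\le\omega'\operatorname{rank}M_{VW}$ for disjoint $V,W\subset N\setminus R$. For the first choice this is (1). For the second, pick a basis among the columns of $M_{VW}$. Every nonzero row has a nonzero entry in one of these columns, so there are at most $\omega'\operatorname{rank}M_{VW}$ nonzero rows.

Now let $(V,W)$ be a partition of a block $C$ into nonempty sets. Let $T\subset C$ index a smallest set of rows and columns covering $M_{VW}$. After $T$ is deleted, no arc leads from $V$ to $W$. Adding $T$ to $S$ thus replaces $C$ by blocks each contained in $V$ or in $W$, and leaves the other blocks unchanged. The sum in (5) decreases by at least
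$$|C|\log_2|C|-|V|\log_2|V|-|W|\log_2|W|\ge\min\{|V|,|W|\}.$$
Because $S$ is a minimizer, $|T|\ge\omega'\psi\min\{|V|,|W|\}$. Since $|T|\le\omega'\operatorname{rank}M_{VW}$, condition (8) holds and Proposition 3.3 applies. ∎

The last proposition of this section shows that a large $\omega$ is needed only when there are exact linear dependencies among dense columns.

**Proposition 3.5.** (i) *If each column of $M$ has at most $\Delta\ge1$ nonzero off-diagonal entries, then (1) holds with $\omega=\Delta$.*

(ii) *Fix any set of positions in an $n\times n$ matrix. Fill them with independent random integers, none of which takes any single value with probability above $1/(8n^4)$, and put zeros elsewhere. Then (1) fails for $\omega=2$ with probability at most $1/(2n^2)$.*

*Proof:* Assertion (i) is the column basis argument of the preceding proof.

For (ii), suppose that a submatrix has rank $r$ and covering number at least $k:=2r+1$. By König's theorem it contains $k$ of the fixed positions in distinct rows and columns. After reordering, these form the diagonal of a $k\times k$ submatrix of rank at most $r$.

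Fix $k$ such positions and condition on all other entries. Reveal the $k$ entries one at a time, while maintaining a nonsingular principal submatrix, initially empty. Each new index can be added unless its entry takes one particular value. If the rank is at most $r$, at least $r+1$ additions fail, which has probability at most $2^k(8n^4)^{-(r+1)}$.

There are at most $n^{2k}$ choices of positions, so the total probability is at most
$$\sum_{r\ge0}(2n^2)^{2r+1}(8n^4)^{-(r+1)}=\frac1{2n^2}.\qquad∎$$

The probability in (ii) is not conditioned on the matrix being $P_0$.

## 4 Complexity analysis of the algorithm

We first treat the two parts of Step 1. Put
$$L:=n+\ell+\ln(1+\|q\|).$$
For $j\le n+1$, both $\ln\rho_j$ and $\ln(1/\tau_j)$ are $O(L^3)$. Whenever Solve$(j)$ is called, the fixed components $z_{i_1},\dots,z_{i_j}$ are at most $\rho_j$ in absolute value.

**Lemma 4.1.** *If $S\ne N$, Step 1.2 ends with $\|F_{A_s}(z)\|\le\tau_s$ after $O(nh^2\Gamma^2L^3)$ Newton iterations.*

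*Proof:* Consider a block $C$. Put $\beta:=1/(h\Gamma^2)$ and $\sigma:=\beta/(6h)$, so that each iteration multiplies $\mu$ by $1-\sigma$. Since $x(\mu,0)=y(\mu,0)=(1-\eta)\mu$, we have $\|f(\mu^0,0)\|\le2h\mu^0$. Hence $\Psi$ is $3h$-Lipschitz in $\mu$.

We claim that every iterate satisfies
$$\|\Psi(\mu,w)\|\le\beta\mu. \tag{9}$$
Initially $\Psi=0$. If (9) holds, the Newton step has norm at most $\Gamma\beta\mu$ by Proposition 3.4. By Taylor's formula and the bound on the second derivatives, the residual after the step is at most
$$\frac{h(\Gamma\beta\mu)^2}{8\mu}=\frac{\beta\mu}8 .$$
After $\mu$ is reduced, the residual is at most $\beta\mu/8+3h\sigma\mu=5\beta\mu/8\le\beta(1-\sigma)\mu$. This proves (9).

The loop ends after at most $\lceil\sigma^{-1}\ln(4h\mu^0/\tau_s)\rceil$ iterations, and then
$$\|F_C(z)\|=\|\Psi(0,w)\|\le(\beta+3h)\mu\le\tau_s .$$
By the ordering of the blocks, later blocks do not change $F_C(z)$.

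It remains to bound $\mu^0$. Let $A$ be the union of the blocks preceding $C$, so that $\|F_A(z)\|\le1$. Replacing $z_A$ by 0 gives a point at which $\|F_A\|\le\|q\|+h\rho_s$. By (iii) of Proposition 2.1,
$$\|z_A\|\le K(1+\|q\|+h\rho_s)\le\rho_{s+1}.$$
Thus $\mu^0\le\rho_0+h\rho_{s+1}$ and $\ln(4h\mu^0/\tau_s)=O(L^3)$. There are at most $n$ blocks, and the bound follows. ∎

**Lemma 4.2.** *For $j<s$, Solve$(j)$ ends with $\|F_{A_j}(z)\|\le\tau_j$ after $O(L^3)$ calls of Solve$(j+1)$.*

*Proof:* We use downward induction on $j$. The guarantee for Solve$(s)$ is Lemma 4.1, and it is vacuous if $S=N$.

Put $i:=i_{j+1}$ and $A:=A_{j+1}$. For $t\in\mathbb R$, let $\zeta(t)$ be the unique point that has the given components $z_{i_1},\dots,z_{i_j}$, has $i$th component $t$, and satisfies $F_A=0$. Let $g(t):=F_i(\zeta(t))$.

Apply (i) of Proposition 2.1 to $\zeta(t)$ and $\zeta(t')$ with $t\ne t'$, and eliminate the components in $A$. For some $H\in\mathcal H$ we obtain
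$$\frac{g(t)-g(t')}{t-t'}=\frac{\det H_{A_jA_j}}{\det H_{AA}}>0,\qquad \|\zeta(t)-\zeta(t')\|\le hK|t-t'|,$$
where an empty determinant equals 1. So $g$ is strictly increasing and $h^2K$-Lipschitz. Its zero $t^*$ is the $i$th component of the solution of $F_{A_j}=0$. Therefore $|t^*|\le K(\|q\|+h\rho_j)\le\rho_{j+1}$, and $t^*$ lies in the initial interval.

When Solve$(j+1)$ is called with $z_i=t$, it returns a point with $\|z-\zeta(t)\|\le K\tau_{j+1}$. Hence
$$|F_i(z)-g(t)|\le hK\tau_{j+1}=\tau_j/2 .$$
If the procedure does not return, $F_i(z)$ and $g(t)$ therefore have the same sign, and $t^*$ stays in $I$.

At the $k$th call we have $|t-t^*|\le2^{1-k}\rho_{j+1}$. The procedure returns at the latest when $2^{1-k}h^2K\rho_{j+1}\le\tau_j/2$, which holds for some $k=O(L^3)$. On return, $|F_i(z)|\le\tau_j$ and $\|F_A(z)\|\le\tau_{j+1}\le\tau_j$. ∎

**Lemma 4.3.** *The algorithm outputs the exact zero $\hat z$ of $F$ in $L^{O(\Lambda(\ell)\log n)}$ operations.*

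*Proof:* By (3), $\hat H\hat z=-q$, where $\hat H$ is formed as in Step 2 from the signs of $\hat z$. The matrix $\hat H/\eta$ is integral, and its determinant is at most $b^n=K$. By Cramer's rule, every nonzero component of $\hat z$ is at least $1/K$ in absolute value.

Step 1 ends with $\|z-\hat z\|\le K\tau_0=1/(2K)$. So $z_i$ and $\hat z_i$ have the same sign whenever $\hat z_i\ne0$. The matrix $H$ of Step 2 therefore also satisfies $H\hat z=-q$.

By Lemma 4.2 and Proposition 3.4, the number of calls of Solve is $L^{O(s+1)}=L^{O(\Lambda(\ell)\log n)}$. If blocks are present, then (4) gives
$$\ln(h\Gamma)=O\Big(\frac{\ell\log n}{\psi}\Big)=O(\sqrt{n\omega'\ell}\,\log n)=O(\Lambda(\ell)\log n).$$
Each Newton iteration costs $O(n^3)$ operations. Lemma 4.1 and the bound for Step 0 complete the proof. ∎

To state the main theorem, we need one more quantity. Let $(x^*,y^*)$ be a *nondegenerate* solution of the LCP, i.e., $x^*+y^*>0$. Its *basis* $H^*$ is the matrix whose $j$th column is that of $M$ if $x^*_j>0$, and that of the identity otherwise. If $H^*$ is nonsingular, as it always is when $M$ is a $P$-matrix, put
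$$\chi:=h\,\|(H^*)^{-1}\|\ \frac{\max_i(x_i^*+y_i^*)}{\min_i(x_i^*+y_i^*)}\ \ge1. \tag{10}$$

**Theorem 4.4.** *Suppose that Condition 1.1 holds, and let $\Lambda$ be given by (2). Each of the following tasks can be carried out deterministically in*
$$\big(n+\ell^*+\ln(1+\|q\|)\big)^{O(\Lambda(\ell^*)\log n)}$$
*operations, and hence in at most that many Newton iterations.*

(i) *Finding an $\epsilon$-solution, provided that the LCP is solvable and every $\epsilon$-solution satisfies $\|(x,y)\|\le\gamma$, where $0<\epsilon\le1\le\gamma$. Here $\ell^*:=\ln(2nB\gamma/\epsilon)$.*

(ii) *Finding an exact solution, provided that the LCP has a nondegenerate solution with a nonsingular basis. Here $\ell^*:=\ln(2nB\chi)$.*

*The numbers $\gamma$ and $\chi$ need not be known.*

*Proof:* (i): Suppose that $\eta\le\epsilon/(3h\gamma)$. The set
$$Z:=\{z:\|F(z)\|\le\epsilon/2\}$$
is homeomorphic to a cube by (iii) of Proposition 2.1, so it is connected. Let $(x^*,y^*)$ solve the LCP and put $z^*:=x^*-y^*$. By (3), $F(z^*)=\eta(x^*-My^*)$, whose norm is at most $\eta h\gamma\le\epsilon/3$. Thus $z^*\in Z$, and $\|z^*\|\le\gamma$.

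Take any $z\in Z$ with $\|z\|\le3\gamma$, and put
$$\bar x:=x(0,z),\qquad \bar y:=M\bar x+q=y(0,z)+F(z).$$
By (3), the smaller of $x(0,z_i)$ and $y(0,z_i)$ is $-\eta|z_i|$, and the larger is $|z_i|$. The first fact gives
$$|\min\{\bar x_i,\bar y_i\}|\le3\eta\gamma+\epsilon/2\le\epsilon\qquad(i\in N).$$
So $(\bar x,\bar y)$ is an $\epsilon$-solution, and its norm is at most $\gamma$. The second fact then gives $\|z\|\le\gamma+\epsilon/2\le2\gamma$.

We have shown that the norm takes no value in $(2\gamma,3\gamma]$ on $Z$. Since $Z$ is connected and contains $z^*$, all its points have norm at most $2\gamma$. In particular, the pair $(\bar x,\bar y)$ obtained from $\hat z\in Z$ is an $\epsilon$-solution.

(ii): Suppose that $\eta\le1/(3\chi)$. Put $z^*:=x^*-y^*$, so that $H^*z^*=-q$. Form $H$ as in Step 2 from the signs of $z^*$. Then $\|H-H^*\|\le\eta h$, and so
$$\alpha:=\|(H^*)^{-1}(H-H^*)\|\le\frac{\min_i|z_i^*|}{3\|z^*\|}\le\frac13 .$$
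The vector $z:=-H^{-1}q$ satisfies
$$\|z-z^*\|\le\frac\alpha{1-\alpha}\|z^*\|\le\frac12\min_i|z_i^*|.$$
It has the same signs as $z^*$, and hence $F(z)=Hz+q=0$. By uniqueness, $z=\hat z$. The signs of $\hat z$ thus identify $H^*$, and one more linear system gives $(x^*,y^*)$.

In both cases we run the algorithm for $\eta=2^{-1},2^{-2},2^{-4},2^{-8},\dots$ and test the resulting candidate after each run. The test succeeds at the latest for the first $\eta$ below the threshold above. Up to that point $\ell=O(\ell^*)$, so the bound follows from Lemma 4.3. ∎

On a box, no assumption on the solutions is needed. The complementarity problem for $Mx+q$ on $[0,1]^n$ is the LCP
$$y=Mx+w+q,\qquad v=e-x,\qquad (x,w,y,v)\ge0,\qquad x^Ty=w^Tv=0. \tag{11}$$

**Corollary 4.5.** *Suppose that Condition 1.1 holds and $0<\epsilon\le1/4$. Put $\ell^*:=\ln(2nB(1+\|q\|)/\epsilon)$. An $\epsilon$-solution of (11) can be found in $\exp(\tilde O((nm\ell^*)^{1/3}))$ operations. If each column of $M$ has at most $\Delta\ge1$ nonzero off-diagonal entries, $\exp(\tilde O(\sqrt{n\Delta\ell^*}))$ operations suffice.*

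*Proof:* The matrix of (11) is $\begin{pmatrix}M&I\\-I&0\end{pmatrix}$. Each of its principal minors is 0, 1 or a principal minor of $M$, so it is a $P_0$-matrix. Its sparsity parameters are $m+3n$ and $\Delta+1$. The problem is solvable by Brouwer's theorem.

In an $\epsilon$-solution we have $-\epsilon\le x_i\le1+\epsilon$. If $w_i>\epsilon$, then $x_i\ge1-\epsilon>\epsilon$, and so $|y_i|\le\epsilon$. Hence one of $|w_i|$ and $|y_i|$ is at most $\epsilon$, and the other is at most $\epsilon+\|Mx+q\|$. Part (i) of Theorem 4.4 therefore applies with $\gamma=2h+\|q\|$. ∎

## 5 Concluding remarks

We have shown that, for sparse integer $P_0$-matrices, the data used in [9] (dimension, accuracy and a bound on the approximate solutions) suffice for a subexponential complexity bound, together with the size of the entries. We close with a comparison to interior point methods and two limits of the result.

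Up to column scaling, our Newton matrices have the form $M_{CC}+D$ with $D$ positive diagonal, as in interior point methods. Those methods control such matrices through the handicap, the least $\kappa\ge0$ for which
$$(1+4\kappa)\sum_i\max\{u_i(Mu)_i,0\}+\sum_i\min\{u_i(Mu)_i,0\}\ge0\qquad\text{for all }u.$$
Sparsity does not keep this number small. Let $n=2k\ge4$, and define $M$ by $(Mu)_1=u_1+4u_n$ and $(Mu)_i=u_i-4u_{i-1}$ for $i\ge2$. Its proper principal minors equal 1 and its determinant is $1+4^n$, so it is a $P$-matrix.

Take $u$ supported on $k+1$ cyclically consecutive indices starting at $i$, with magnitudes $1,2,\dots,2^k$. Choose the signs so that $(Mu)_j=-u_j$ at each of these indices except the first. If the rows are scaled by weights $d_j>0$, this vector shows that $1+4\kappa\ge4^kd_{i+k}/d_i$. Starting at $i+k$ gives the reciprocal ratio. Hence $1+4\kappa\ge2^n$ under every row scaling. Yet setting a single variable aside makes this problem triangular. Proposition 3.4 shows that, after tilting, a remedy of this kind exists for every sparse integer $P_0$-matrix.

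The first limit concerns part (i) of Theorem 4.4. Under the exponential time hypothesis, the bound on all $\epsilon$-solutions cannot be weakened to a bound on one solution. Given a 3-CNF formula, introduce for each Boolean variable three LCP variables $\xi_j,u_j,v_j$, complementary to
$$0,\qquad u_j-2\xi_j+1,\qquad v_j+2\xi_j-1,$$
respectively. For each clause introduce a variable complementary to the sum of its literals minus 1, where $u_j$ stands for a positive literal and $v_j$ for a negative one. The matrix is triangular with diagonal entries 0 and 1, so it is $P_0$.

A satisfying assignment $\xi$ gives a solution of norm at most 2, with $u=\xi$, $v=e-\xi$ and all clause variables zero. Conversely, in a $\frac15$-solution every clause has a literal of value above $\frac15$. Rounding $\xi$ at $\frac12$ then satisfies the formula. By the sparsification lemma [11], a $2^{o(m)}$-time algorithm for these instances would refute the hypothesis.

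The second limit is that we do not obtain a subexponential algorithm for every $P$-matrix LCP. Our bound gives no saving when $\log\chi$ or $\log(\gamma/\epsilon)$ is of order $n$. It also gives none for dense matrices for which $\omega$ must be of order $n$. Proposition 3.3 still applies to such matrices, but their low-rank blocks cannot be covered by a few variables, so bisection does not remove them. Whether these blocks can be handled at a comparable cost remains open.

## References

[1] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM*, 62(5), 2015.

[2] J. V. Burke and S. Xu. The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. *Mathematics of Operations Research*, 23:719–734, 1998.

[3] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM Journal on Matrix Analysis and Applications*, 14:1168–1190, 1993.

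[4] X. Chen and Y. Ye. On smoothing methods for the $P_0$ matrix linear complementarity problem. *SIAM Journal on Optimization*, 11:341–363, 2000.

[5] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376, 2026.

[6] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[7] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 114:1–35, 2020.

[8] M. Fiedler and T. L. Markham. Completing a matrix when certain entries of its inverse are specified. *Linear Algebra and its Applications*, 74:225–237, 1986.

[9] K. Hotta, M. Inaba, and A. Yoshise. A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. Discussion Paper 807, Institute of Policy and Planning Sciences, University of Tsukuba, 1998.

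[10] Z. H. Huang, J. Han, and Z. Chen. Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function. *Journal of Optimization Theory and Applications*, 117:39–68, 2003.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 51:497–515, 2004.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.

[14] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] S. M. Rump. The sign-real spectral radius and cycle products. *Linear Algebra and its Applications*, 279:177–180, 1998.

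[16] S. M. Rump. Theorems of Perron-Frobenius type for matrices without sign restrictions. *Linear Algebra and its Applications*, 266:1–42, 1997. See also [15].

[17] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, pages 547–555, 2001.
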